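# How Fast Can Significant Biclusters Be Found? Conditionally Tight Bounds for Bounded Gene Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SAMBA model of Tanay, Sharan and Shamir scores a bicluster by a log likelihood ratio, and seeks tractability by letting each gene respond in at most $d$ conditions. We determine what this restriction achieves for the model's own weights. We consider graphs with $n$ vertices whose null edge probabilities stay a fixed margin below a fixed bicluster edge probability. Under the randomized Exponential Time Hypothesis (ETH), finding the best bicluster takes time $n^{\Theta(\log n)}$ for every fixed $d\ge2$. Nevertheless, a randomized algorithm finds a $(1-\varepsilon)$-approximation in time $n^{O(d+\log(1/\varepsilon))}$, for both signed and unsigned data. Under randomized Gap-ETH, this exponent is optimal up to a constant factor for signed data, for every fixed $d\ge 2$ and every fixed $\varepsilon$ below a threshold independent of $d$.

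## INTRODUCTION

Genes that take part in a common process often act together in only some of the measured conditions. *Biclustering*, brought to expression analysis by Cheng and Church (2000), therefore selects genes and conditions simultaneously. Tanay *et al.* (2002) gave the task a statistical formulation. They represent the data by a bipartite graph whose edges record responses, and derive weights for edges and non-edges from a null model. The weight of a subgraph is then a log likelihood ratio. In the signed version each edge also records a direction of change, and one seeks a *consistent* bicluster.

Without further restrictions such problems are hard. Tan (2008) ruled out approximation within some power of $n$ for a range of weights covering these scores, unless RP = NP. Tanay *et al.* restrict every gene to degree at most $d$. If the absolute values of any two weights differ by a factor of at most $r$, their algorithm runs in time $(n2^d)^{O(r\log(rd))}$. This is polynomial when both $d$ and $r$ are bounded.

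However, the statistical weights do not keep both parameters bounded as the number $m$ of conditions grows. The degree bound makes responses rare, and rare responses receive large weights. In the simpler of the two models, $r\ge\log_2(m/2d)$. So the question remains whether the degree bound alone makes the statistical score tractable.

Related questions have been studied in parameterized complexity. For unsigned data with $d=2$ and the simple model, choosing the best $s$ conditions is a fixed-cardinality graph partitioning problem (Bonnet *et al.*, 2015). Manurangsi (2019), improving on Gupta *et al.* (2018), approximated two such problems, maximum and minimum $s$-vertex cover, in time $(1/\varepsilon)^{O(s)}n^{O(1)}$. Fomin *et al.* (2023) extended the schemes to other objectives. For the objectives arising here their running time contains a factor $s^{\Theta(s)}$, which is superpolynomial at the relevant size $s=\Theta(\log n)$.

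In this paper we answer the question for both models. We assume throughout that the bicluster edge probability is a constant, and that it exceeds all null probabilities by a constant margin. Our hardness assumptions are the randomized forms of ETH and Gap-ETH.

Exact optimization is not polynomial under ETH. It requires time $n^{\Omega(\log n)}$ even for unsigned data in which every gene has degree two. For fixed $d$, exhaustive search matches this bound.

Approximation is polynomial for fixed $d$ and $\varepsilon$. We give a randomized algorithm that attains a $1-\varepsilon$ fraction of the optimal score in time $n^{O(d+\log(1/\varepsilon))}$. We know of no earlier polynomial time approximation scheme for these scores.

Our main lower bound shows that both terms in this exponent are needed. Under Gap-ETH, the best exponent for approximating consistent biclusters is
$$\Theta\big(d+\log(1/\varepsilon)\big)$$
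for all $d\ge2$ and all $\varepsilon\le\varepsilon_0$. Neither $\varepsilon_0$ nor the implied constants depend on $d$ or $\varepsilon$.

We first recall the two models and establish the properties of their weights. Next we develop the approximation scheme. We then prove the lower bounds, first for unsigned and then for signed data.

## STATISTICAL WEIGHTS

Let $G=(U,V,E)$ be a bipartite graph with conditions $U$, genes $V$, at least one edge, and signs $c:E\to\{-1,1\}$. We write $n=|U|+|V|$, $N(v)$ for the neighborhood of $v$, and $y_+=\max\{y,0\}$. Every gene has degree at most $d$, where $d\ge2$.

### The Two Models

Both models of Tanay *et al.* assign the weights
$$w(u,v)=\ln\frac{p_c}{p_{u,v}}\ \text{ to edges},\qquad w(u,v)=\ln\frac{1-p_c}{1-p_{u,v}}\ \text{ to non-edges}.$$
In the *simple model*, $p_{u,v}=|E|/(|U||V|)$ and $p_c=1/2$. In the *refined model*, $p_{u,v}$ is the probability of the edge $(u,v)$ in a uniformly random bipartite graph with the degrees of $G$, and $p_c$ is a parameter.

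The models require $p_{u,v}<p_c$. We fix constants $0<p_0<p_c<1$ and call $G$ *admissible* if $p_{u,v}\le p_0$ for all pairs. All implied constants may depend on $p_0$ and $p_c$. We put $b=\ln(1/(1-p_c))$.

A *bicluster* consists of sets $S\subseteq U$, $T\subseteq V$ and a map $\tau:S\cup T\to\{-1,1\}$. An edge in $S\times T$ contributes $\tau(u)\tau(v)c(u,v)w(u,v)$ to its weight, and a non-edge contributes $w(u,v)$. This is the objective of Problem 3 in Tanay *et al.* (2002).

PROBLEM 1 (MAXIMUM LIKELIHOOD BICLUSTER). *Given an admissible signed graph with gene degrees at most $d$, find a bicluster of maximum weight under the model weights.*

Encode the signed condition set by a vector $x\in\{-1,0,1\}^U$ with support $S$. The genes can then be chosen independently of each other, and the best weight for $x$ is
$$F(x)=\sum_{v\in V}\Big(\Big|\sum_{u\in N(v)}x_u\,c(u,v)\,w(u,v)\Big|+\sum_{u\in S\setminus N(v)}w(u,v)\Big)_+ .$$
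Let $\mathrm{OPT}=\max_xF(x)$. A *$(1-\varepsilon)$-approximation algorithm* returns, with probability at least $2/3$, a vector with $F(x)\ge(1-\varepsilon)\mathrm{OPT}$. If $c\equiv1$, taking absolute values of the entries of $x$ cannot decrease $F$. Hence the *unsigned* problem is the special case $c\equiv1$.

The refined probabilities can be computed exactly in time $n^{O(d)}$ by dynamic programming (cf. Miller and Harrison (2013)). Process the conditions one at a time, recording for each $j\le d$ how many genes still lack $j$ edges. Processing $u$ first gives its expected number of neighbors of each degree, and this determines $p_{u,v}$ by symmetry. All our results hold whether or not these probabilities are supplied with the input.

### Properties of the Weights

Fix constants $\beta\ge1$ and $\kappa>0$. Put $\delta(u,v)=\beta+w(u,v)$ on non-edges and $\delta(u,v)=0$ on edges, and let $\delta_u=\max_v\delta(u,v)$. We call the weights *$r$-moderate* if

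- $1\le w(u,v)\le r-\beta$ on edges,
- $-\beta\le w(u,v)\le-1$ on non-edges, and
- $\sum_u\delta_u\le\kappa d^2$.

The last requirement says that, outside a few conditions, all non-edges cost almost the same.

LEMMA 1. *In either model, after scaling by a constant, the weights of an admissible graph are $r$-moderate with $r=O(\log n)$. The constants $\beta,\kappa$ depend only on $p_0,p_c$.*

Proof: Divide all weights by $g=\min\{\ln\frac{p_c}{p_0},\ln\frac{1-p_0}{1-p_c}\}$ and put $\beta=b/g$. Edge weights are now at least $1$, non-edge weights lie in $[-\beta,-1]$, and $\delta(u,v)\le p_{u,v}/(g(1-p_0))$. In both models $p_{u,v}$ depends on $v$ only through its degree, and $\sum_up_{u,v}\le d$. Summing over the possible degrees gives $\sum_u\max_vp_{u,v}=O(d^2)$.

It remains to show that $p_{u,v}\ge n^{-O(1)}$ for each edge $(u,v)$. This is clear in the simple model. For the refined model, let $u^*$ and $v^*$ be a condition and a gene of maximum degree. Consider a graph $G'$ with the degrees of $G$ that lacks the edge $(u^*,v^*)$. Such graphs form at least a $1-p_0$ fraction of all graphs with these degrees. Direct the edges of $G'$ from $U$ to $V$ and its non-edges from $V$ to $U$. Taking neighborhoods in $G'$, pick $v'\in N(u)$ and $u'\in N(v)$.

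If $u^*\notin N(v')$, then $v'\to u^*$. Otherwise the maximality of $v^*$ gives some $y\in N(v^*)\setminus N(v')$, and $v'\to y\to v^*\to u^*$. Next, if $N(u^*)=N(u')$, then $u^*\to v$. Otherwise there is some $z\in N(u^*)\setminus N(u')$, and $u^*\to z\to u'\to v$. Since $u\to v'$, there is a directed path of length at most $7$ from $u$ to $v$.

If $G'$ lacks $(u,v)$, the arc $v\to u$ closes a cycle. Reversing this cycle preserves all degrees and inserts $(u,v)$. So we can map every $G'$ to a graph containing $(u,v)$, and each image has at most $1+n^2+n^4+n^6\le2n^6$ preimages. Hence $p_{u,v}\ge(1-p_0)/(2n^6)$. ■

## APPROXIMATE BICLUSTERING

In this section the weights are any $r$-moderate weights, and $0<\varepsilon\le1/2$. Since $\mathrm{OPT}\ge1$, a precision of $O(\log(n/\varepsilon))$ fractional bits suffices, and we ignore rounding.

### The Structure of a Heavy Bicluster

For an edge put $a(u,v)=w(u,v)+\beta\le r$. For $X\subseteq U$, let $N_\lambda(X)$ be the set of genes joined to $X$ by an edge with $a(u,v)\ge\lambda$.

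LEMMA 2. *For all $X\subseteq U$ and $\lambda>0$,*
$$|N_\lambda(X)|\le\frac{4\beta}{\lambda}\Big(1+\frac{4\beta^2|X|}{\lambda}\Big)\mathrm{OPT}.$$

Proof: Split $X$ into at most $1+4\beta^2|X|/\lambda$ groups of size at most $j=\lceil\lambda/(4\beta^2)\rceil$. Give one group $X'$ independent random signs, and consider $v\in N_\lambda(X')$. Since $a\le2\beta w$ on edges, $v$ has an edge to $X'$ of weight at least $\lambda/(2\beta)$. By convexity, the absolute value in its term of $F$ has expectation at least this large. Its non-edges cost at most $\beta(j-1)\le\lambda/(4\beta)$. Therefore $\mathrm{OPT}\ge|N_\lambda(X')|\lambda/(4\beta)$. Now sum over the groups. ■

Fix an optimal vector $x^*$. Let $S$ be its support and $T$ the set of genes with a positive term in $F(x^*)$. Put $s=|S|$ and $t=|T|$.

LEMMA 3. *Every $u\in S$ satisfies $\sum_{v\in T\cap N(u)}a(u,v)\ge t$. Moreover,*
$$s\le dr,\qquad \mathrm{OPT}\le drt,\qquad st\le20\beta^3d^2\,\mathrm{OPT}.$$

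Proof: Deleting $u$ cannot improve an optimal bicluster, so the pairs at $u$ have a nonnegative total. This total is at most $\sum_{v\in T\cap N(u)}(w(u,v)+1)-t$, which gives the first claim. Likewise $\sum_{u\in S\cap N(v)}a(u,v)\ge s$ for each $v\in T$. Thus $s\le dr$ and $T\subseteq N_{s/d}(S)$, and Lemma 2 gives the bound on $st$. Finally, each gene contributes at most $dr$. ■

### The Algorithm

The algorithm randomly merges conditions into *parts*. The aim is to make $S$ a union of $O(r)$ parts that share few genes. Such parts can be scored separately, and each can be drawn from a short list.

A *blind subset* of a finite set $A$ is drawn by choosing a size uniformly from $\{0,\dots,|A|\}$ and then a uniform subset of that size. It samples well from every subset of $A$, including one that we do not know.

LEMMA 4. *Let $Z$ be a blind subset of $A$, and let $Y\subseteq A$. Each $j$-element subset of $Y$ equals $Z\cap Y$ with probability $1/\big((|Y|+1)\binom{|Y|}{j}\big)$. Consequently, if $y_1,\dots,y_K$ are independent uniform elements of $Y$, then for every family $\mathcal G$ of sets,*
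$$\Pr[Z\cap Y\in\mathcal G]\ge\frac{\Pr[\{y_1,\dots,y_K\}\in\mathcal G]}{|Y|+1}.$$

Proof: We use the classical identity $\int_0^1q^j(1-q)^{h-j}dq=1/\big((h+1)\binom hj\big)$. With $h=|A|$ it shows that $Z$ can be drawn by choosing $q$ uniformly in $[0,1]$ and including each element independently with probability $q$. With $h=|Y|$ it then gives the first claim. For the second, symmetry shows that $\{y_1,\dots,y_K\}$ equals a given $j$-element set with probability at most $1/\binom{|Y|}j$. ■

The algorithm guesses $s$ and uses the parameters
$$\theta=\frac{\varepsilon}{(4\beta d)^3},\qquad \Lambda=1+\Big\lceil\frac{20\beta^3d^2r}{\theta^3s}\Big\rceil .$$
An edge is *strong* if $a(u,v)\ge r/(2d)$, and *relevant* if $a(u,v)\ge\theta s$. Let $N'(v)$ be the set of neighbors of $v$ along relevant edges. For each gene $v$ and each pair of conditions in $N'(v)$, we create one *link* between the two conditions. Parallel links are distinct objects, and there are at most $n^3$ links.

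A condition $u$ is a *hub* if $\delta_u>\theta$, so there are at most $\kappa d^2/\theta$ hubs. A part is *special* if it contains a hub, and *ordinary* otherwise. Given signs $\sigma\in\{-1,1\}^U$ and a set $Q$ of hubs, define
$$A_v(X)=\Big|\sum_{u\in X\cap N'(v)}\sigma_uc(u,v)w(u,v)\Big|+\beta\,|X\cap N'(v)|,$$
$$h_v=\beta s+d\theta s-\sum_{u\in Q}\delta(u,v),\qquad f(X)=\sum_{v\in V}\big(A_v(X)-h_v\big)_+ .$$
Thus $f$ scores a set of conditions as though it belonged to a bicluster with $s$ conditions. Figure 1 describes one trial, which takes polynomial time.

> **Trial**$(G,w,\varepsilon)$:
>
> 1. Guess $s$ uniformly from $\{1,\dots,\min(|U|,\lfloor dr\rfloor)\}$. Put each condition in its own part.
> 2. Draw a blind subset of $V$. For each gene in it, draw a blind subset of its strong neighbors and merge their parts.
> 3. Draw a blind subset of the links. For each link in it, merge the parts of its two ends.
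> 4. Draw $\sigma$ uniformly. Select a blind subset of the special parts, and let $Q$ be the set of hubs in them.
> 5. Subtract the number of selected conditions from $s$. Write the result as a uniformly random ordered sum of positive integers. Let $k_j$ count the summands equal to $j$.
> 6. For each $j$, list the $\Lambda k_j$ ordinary parts of size $j$ with the largest $f$, or all of them if there are fewer. Select $k_j$ listed parts uniformly at random.
> 7. Output the vector that equals $\sigma$ on the selected parts and $0$ elsewhere.

**Fig. 1.** One trial of the approximation scheme. The trial is abandoned if a step cannot be carried out.

From now on suppose that $s$ was guessed correctly, and put $k=\min\{s,\lfloor10r\rfloor\}$. Since $s\le dr$, we have $\Lambda\le(d/\varepsilon)^{O(1)}\,r/s$. Also $(r/s)^k\le\max\{1,(r/s)^s\}\le e^r$. Therefore
$$(e\Lambda)^k\le(d/\varepsilon)^{O(r)}.\tag{1}$$

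### Grouping the Conditions

The set $S$ may contain $dr$ conditions. Step 2 reduces these to $O(r)$ parts at a cost independent of $\varepsilon$. This is why $d$ and $\log(1/\varepsilon)$ are added in our exponent, rather than multiplied.

LEMMA 5. *With probability at least $n^{-O(1)}2^{-O(dr)}$, after Step 2 the set $S$ is a union of at most $k$ parts.*

Proof: Let $S_1$ consist of the conditions in $S$ with at least $t/(2r)$ strong edges to $T$. For $u\in S\setminus S_1$, strong edges supply less than $t/2$ of the sum in Lemma 3. The other edges supply more than $t/2$, so $u$ has more than $dt/r$ neighbors in $T$. As $T$ meets at most $dt$ edges, $|S\setminus S_1|\le r$.

Let $K=\lceil2r\ln d\rceil$, and draw $v_1,\dots,v_K$ independently and uniformly from $T$. Let $C_i$ be the set of strong neighbors of $v_i$ in $S_1$, and put $J_i=C_i\setminus\bigcup_{i'<i}C_{i'}$. Call $i$ *fresh* if $J_i=C_i\ne\emptyset$. A given $u\in S_1$ avoids $C_1,\dots,C_i$ with probability at most $(1-\frac1{2r})^i$. This has three consequences:

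- The expected number of conditions of $S_1$ in no $C_i$ is at most $dr\,e^{-K/(2r)}\le r$.
- Conditioning on $v_i$ shows that $i$ is fresh with probability at most $(1-\frac1{2r})^{i-1}$. So the expected number of fresh indices is at most $2r$.
- The expectation of $\sum_i i|J_i|$ is at most $2rs\le2dr^2$.

Call the sequence *good* if the first two counts total at most $9r$ and $\sum_ii|J_i|\le6dr^2$. By Markov's inequality it is good with probability at least $1/3$.

Put $Y=T\cup N_{r/(2d)}(S)$. Lemmas 2 and 3 give $|Y|=O(d^4t)$. Let $Z$ be the set of genes drawn in Step 2. By Lemma 4, $Z\cap Y$ is the set of entries of a good sequence with probability at least
$$\frac{(t/|Y|)^K}{3(n+1)}\ge n^{-O(1)}d^{-O(K)}.$$
Condition on such an outcome, and fix a corresponding good sequence.

Suppose that each gene of $Z\cap Y$, with first occurrence $i$, draws exactly $J_i$ together with one fixed element of $C_i\setminus J_i$, if there is one. A repeated occurrence has $J_i=\emptyset$, so this accounts for all the sets $J_i$. Genes outside $Y$ have no strong edge to $S$, so $S$ is then a union of parts. A non-fresh index attaches its new conditions to an earlier part. Hence there are at most $r+9r$ parts in $S$, and of course at most $s$.

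The gene $v_i$ makes the required choice with probability at least $1/\big(d(d+1)\binom d{|J_i|}\big)$. Apply $\binom dj\le z^{-j}e^{dz}$ with $z=e^{-i/r}$ to get
$$\prod_i\binom d{|J_i|}\le\exp\Big(\frac1r\sum_ii|J_i|+d\sum_{i\ge1}e^{-i/r}\Big)\le e^{7dr}.$$
The total probability is at least $n^{-O(1)}d^{-O(K)}e^{-7dr}$, and $K\ln d=O(dr)$. ■

For the analysis of the remaining steps put
$$W=\frac{20\beta^3d^2\,\mathrm{OPT}}{\theta^2s},\qquad L=\frac{\theta\,\mathrm{OPT}}{r},$$
so that $W/L\le\Lambda-1$. Each gene creates fewer than $d^2$ links. By Lemma 2 with $\lambda=\theta s$,
$$\text{every set of at most } s \text{ conditions meets at most } W \text{ links.}\tag{2}$$
A link *crosses* a collection of parts if it joins two different parts of the collection.

LEMMA 6. *Suppose the event of Lemma 5 holds. With probability at least $n^{-O(1)}\Lambda^{-k}$, after Step 3 the set $S$ is a union of at most $k$ parts, crossed by at most $L$ links.*

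Proof: Build a tree whose root is the current partition of $S$. A partition crossed by at most $L$ links is a leaf. Any other partition has one child for each crossing link, obtained by merging along that link. The depth is less than $k$. A uniformly random descent reaches a given leaf of depth $j$ with probability at most $L^{-j}$. Hence $\sum_{\text{leaves}}L^{-\mathrm{depth}}\ge1$.

Let $Y$ be the set of links meeting $S$, so that $|Y|\le W$. Step 3 succeeds if the links it draws from $Y$ are exactly those on the path to some leaf. A set of $j$ links arises from at most $j!$ leaves. By Lemma 4, it is drawn with probability at least $j!\,W^{-j}/(|Y|+1)$. So the probability of success is at least
$$\frac1{|Y|+1}\sum_{\text{leaves}}W^{-\mathrm{depth}}\ge\frac{\Lambda^{-k}}{n^3+1}.\qquad■$$

### Selecting the Parts

The random replacement in the next proof adapts the argument of Manurangsi (2019) for maximum $s$-vertex cover.

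LEMMA 7. *Suppose the event of Lemma 6 holds. With probability at least $2^{-O(dr)}(d/\varepsilon)^{-O(r)}$, the output has weight at least $(1-\varepsilon)\mathrm{OPT}$.*

Proof: With probability at least $4^{-s}(\kappa d^2/\theta+1)^{-k-1}$, three things happen in Steps 4 and 5. The signs $\sigma$ agree with $x^*$ on $S$. The selected special parts are exactly those in $S$. For every $j$, the number of ordinary parts of size $j$ in $S$ is $k_j$. Assume all three. Then $h_v>0$ for all $v$, since $|Q|\le s$ and $\delta(u,v)\le\beta-1$.

We first compare $f$ with $F$. Let $X$ be a set of $s$ conditions whose set of hubs is $Q$, and let $\sigma_X$ equal $\sigma$ on $X$ and $0$ elsewhere. The term of $v$ in $F(\sigma_X)$ is $(g_v)_+$, where
$$g_v=\Big|\sum_{u\in X\cap N(v)}\sigma_uc(u,v)w(u,v)\Big|+\beta|X\cap N(v)|-\beta s+\sum_{u\in X}\delta(u,v).$$
Dropping the edges that are not relevant changes the first two terms by at most $d\theta s$ in total. The non-hubs contribute between $0$ and $\theta s$ to the last sum. Hence $0\le g_v-(A_v(X)-h_v)\le(2d+1)\theta s$, and so
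$$F(\sigma_X)\ge f(X),\qquad f(S)\ge\mathrm{OPT}-(2d+1)\theta st.\tag{3}$$

Next, $f$ is nearly additive. If $X$ is a union of parts $P$ crossed by $\ell$ links, then
$$\Big|f(X)-\sum_Pf(P)\Big|\le dr\ell.\tag{4}$$
Indeed, a gene with relevant edges to at most one of the parts contributes equally to the two quantities, because $h_v>0$. There are at most $\ell$ other genes, and each contributes between $0$ and $dr$ to each quantity.

We now show that Step 6 has a good outcome. Keep every part of $S$ that is special or listed. Suppose some ordinary parts of $S$ of size $j$ are unlisted. Then the list for $j$ is full, so it contains a *pool* of exactly $(\Lambda-1)k_j$ parts outside $S$. Replace the unlisted parts by equally many parts drawn uniformly from the pool, independently for each $j$. This does not decrease $\sum_Pf(P)$, and it preserves the number of conditions and the set of hubs.

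Put $\pi=1/(\Lambda-1)$. A given pool part is drawn with probability at most $\pi$, and two given pool parts with probability at most $\pi^2$. The union of the pools splits into $\Lambda-1$ sets of at most $s$ conditions, so by (2) it meets at most $W/\pi$ links. Count separately the crossing links with zero, one and two ends in new parts. Their expected number is at most
$$L+\pi W+\pi^2\cdot W/\pi\le3L.$$
Fix an outcome with at most $3L$ crossing links, and let $X$ be its union. Applying (4) to both $X$ and $S$, and then (3) and Lemma 3, gives
$$F(\sigma_X)\ge f(S)-4drL\ge\big(1-20\beta^3d^2(2d+1)\theta-4d\theta\big)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$
Step 6 selects this outcome with probability at least $\prod_j\binom{\Lambda k_j}{k_j}^{-1}\ge(e\Lambda)^{-k}$. The claim follows from (1). ■

Multiply the probabilities in Lemmas 5–7 by the probability of guessing $s$. Repeating the trial and keeping the heaviest output, we obtain:

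THEOREM 8. *For $r$-moderate weights and $0<\varepsilon\le1/2$, there is a randomized $(1-\varepsilon)$-approximation algorithm with running time $2^{O(r(d+\log(1/\varepsilon)))}n^{O(1)}$. In particular, in either model, Problem 1 has a randomized $(1-\varepsilon)$-approximation algorithm with running time $n^{O(d+\log(1/\varepsilon))}$.*

## LOWER BOUNDS FOR UNSIGNED DATA

We use ETH in its randomized form: for some $\alpha>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\alpha M})$ (Impagliazzo *et al.*, 2001).

Our reductions use the number of conditions to control the weights. With about $e^{bR}$ conditions, an edge is worth about $R$ non-edges. This leads to the function
$$F_R(x)=\sum_{v\in V}\Big(R\,\Big|\sum_{u\in N(v)}x_uc(u,v)\Big|-s\Big)_+ .$$
From here on $S$ denotes the support of an arbitrary vector $x$, and $s=|S|$.

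We also need the graph of Feige *et al.* (1996). Split a formula with $kq$ clauses into $k$ blocks of $q$ clauses. A vertex of the *conflict graph* is a block together with a non-contradictory choice of one literal from each of its clauses. Two vertices are adjacent if they have the same block or contain opposite literals. There are at most $k3^q$ vertices. A satisfying assignment gives an independent set of size $k$. An independent set of size $j$ gives an assignment satisfying at least $jq$ clauses.

THEOREM 9. *Assume ETH, and fix either model. There is $\alpha>0$ such that, even on unsigned admissible graphs in which every gene has degree two:*

*(i) no bounded-error algorithm solves Problem 1 in time $O(n^{\alpha\log n})$;*

*(ii) for $\varepsilon=(\ln n)^{-7}$, no $(1-\varepsilon)$-approximation algorithm runs in time $O(n^{\alpha\log(1/\varepsilon)})$.*

Proof: Take a formula with $kq$ clauses, where $k$ is large and $q\le bk/2$. Let $H$ be the complement of its conflict graph, with $h$ vertices. We may assume $h\ge1$. The formula is satisfiable exactly when $H$ has a $k$-clique.

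Put $D=k^43^q\ge h$. We make $H$ regular by a standard device (cf. Cai (2008)). Take $2D$ copies of $H$. For each vertex $u$, join its first $D$ copies to its last $D$ copies by a $(D-\deg u)$-regular bipartite graph. The result is simple and $D$-regular, and each of its triangles lies in one copy of $H$.

Let $H'$ be a disjoint union of such graphs with $m$ vertices in total, where $m$ is the multiple of $2Dh$ nearest to $m^*=(2/p_c)e^{b(2k-1)}$. Since $2Dh\le2k^59^q=o(m^*)$, we have $m/m^*\to1$. The conditions of $G$ are the vertices of $H'$. Its genes are the edges of $H'$, each adjacent to its two ends. Thus $\ln n=\Theta(k)$.

By symmetry, $p_{u,v}=2/m$ in both models, so $G$ is admissible. Every non-edge has weight $-b'$, where $b'=b-O(1/m)$. Every edge has weight $b(2k-1)+o(1)$, which we write as $b'(R-1)$. Then $R=2k+o(1)$, and $F=b'F_R$ on 0–1 vectors. If $S$ spans $e$ edges of $H'$, then
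$$F_R=\begin{cases}Ds(R-s)+se,& s\le R,\\ e\,(2R-s)_+,& s>R.\end{cases}$$
The terms containing $e$ are $O(k^3)=o(D)$. For an integer $s\ne k$ we have $s(R-s)\le k(R-k)-1/2$. So the maximum has $s=k$, and
$$\mathrm{OPT}/b'=Dk(R-k)+k\max_{|S|=k}e.$$
This value is at most $2Dk^2$. It equals $Dk(R-k)+k\binom k2$ if the formula is satisfiable, and is smaller by at least $k$ otherwise. An approximation with $\varepsilon\le1/(3Dk)$ therefore decides satisfiability. The reduction takes time $n^{O(1)}$.

For (i) let $q=\lfloor bk/2\rfloor$, and for (ii) let $q=\lfloor\log_3k\rfloor$. Given $M$ clauses, take the least $k$ with $kq\ge M$, and repeat clauses to reach $kq=O(M)$. In case (i), $\log^2n=O(M)$. In case (ii), $(\ln n)^{-7}\le1/(3k^6)\le1/(3Dk)$ for large $k$, and $\log n\cdot\log(1/\varepsilon)=O(M)$. In both cases the assumed algorithm decides the formula in time $2^{O(\alpha M)+o(M)}$. This contradicts ETH for small $\alpha$. ■

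By Lemmas 1 and 3, an optimal vector has $O(d\log n)$ nonzero entries, and all such vectors can be tried in time $n^{O(d\log n)}$. So (i) is tight for every fixed $d\ge2$. Part (ii) excludes a fully polynomial approximation scheme.

## LOWER BOUNDS FOR CONSISTENT BICLUSTERS

For fixed $\varepsilon$ we use randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with linearly many clauses. It asserts that exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates some constant fraction of the clauses.

The reductions of Papadimitriou and Yannakakis (1991) increase size only linearly, and give the following standard consequence. There are constants $\alpha_0>0$, $0<\eta\le1/2$ and $B$ such that no bounded-error algorithm solves either of these problems in time $O(2^{\alpha_0M})$.

- *Gap-SAT.* The input is a 3-CNF formula with $M$ clauses and at most $B$ occurrences of each variable. Decide whether it is satisfiable, or every assignment satisfies at most $(1-\eta)M$ clauses.
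- *Gap-Cut.* The input is a loopless multigraph with $M$ vertices and degrees between $1$ and $B$, and a number $\rho\in[\eta,1]$. Decide whether some bisection cuts at least a $\rho$ fraction of the edges, or no cut contains more than a $\rho-\eta$ fraction.

The bisection form follows from the usual one by taking two copies of the graph. In this section $d$ and $\varepsilon$ are fixed, and $o(\cdot)$ refers to growing instances.

### Setting the Weights

LEMMA 10. *Let $G_0$ be a signed graph with $R^{O(1)}$ edges, no isolated vertices, gene degrees at most $d$ and condition degrees at most $\Delta$. Let $\Phi$ be the maximum of $F_R$ on $G_0$. Form $G$ by adding $m=\lceil e^{bR}\rceil$ disjoint edges on new vertices. In either model, as $R\to\infty$, the graph $G$ is admissible and*
$$|\mathrm{OPT}/b-\Phi|\le R^2/4+o(\Delta R^2).$$
*Its null probabilities can be computed in time $n^{O(1)}$, with an exponent independent of $d$.*

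Proof: We claim that $1/(9m)\le p_{u,v}\le R^{O(1)}/m$ for all pairs. This is immediate in the simple model. For the refined model we use edge switchings. Let $G_0$ have $e_0$ edges. Every graph with the degrees of $G$ has at least $m-e_0\ge m/2+2$ edges between new vertices. Call these edges *free*. Both ends of a free edge have degree one.

Given a graph containing $(u,v)$, choose another free edge $(u',v')$ and replace the two edges by $(u,v')$ and $(u',v)$. There are at least $m/2$ choices, and each result arises in at most $\deg u\cdot\deg v\le e_0^2$ ways. Hence $p_{u,v}\le2e_0^2/m$.

Given a graph lacking $(u,v)$, fix edges $(u,v')$ and $(u',v)$, and choose a free edge $(u'',v'')$ different from both. Replace these three edges by $(u,v)$, $(u',v'')$ and $(u'',v')$. There are at least $m/2$ choices, and each result arises in at most $|E|^2\le4m^2$ ways. Hence $p_{u,v}/(1-p_{u,v})\ge1/(8m)$, which proves the claim.

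So $G$ is admissible, its edges have weight $bR+O(\log R)$, and its non-edges have weight $-b+o(1/R)$. If $s>2dR$, both $F$ and $F_R$ vanish on $G$. Otherwise only the at most $2dR\Delta$ genes adjacent to $S$ contribute, and the terms of each in $F$ and $bF_R$ differ by $O(\log R)$. Thus $|F-bF_R|=o(\Delta R^2)$. The new genes contribute at most $s(R-s)_+\le R^2/4$ to $F_R$. Selecting new conditions can only decrease the terms of the old genes. This gives the estimate for OPT.

Finally, only $R^{O(1)}$ genes have degree above one. In the dynamic program for $p_{u,v}$, the counts for $j\ge2$ therefore take only $n^{o(1)}$ joint values. ■

### Dependence on the Accuracy

Signs allow two conditions to repel each other. We use this to encode $\Theta(\log(1/\varepsilon))$ clauses in the choice of a single condition.

PROPOSITION 11. *Assume Gap-ETH. There are $\alpha_1,\varepsilon_1>0$ such that, for each fixed $\varepsilon\le\varepsilon_1$, Problem 1 with $d=2$ has no $(1-\varepsilon)$-approximation algorithm with running time $O(n^{\alpha_1\log(1/\varepsilon)})$.*

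Proof: Fix $q\ge1$, and take a Gap-SAT instance with $M=kq$ clauses. Divisibility is arranged by adding clauses on fresh variables, which at most halves $\eta$ for large $M$. The conflict graph $H$ has maximum degree at most $D=3^q(3qB+1)$. Put $\Delta=\lceil12D/\eta^2\rceil$ and $R=2k$.

The conditions are the vertices of $H$. For each edge of $H$, create two genes adjacent to its ends, one with signs $(+,+)$ and one with signs $(+,-)$. Add genes of degree one until every condition has degree $\Delta$. When both ends of an edge are selected, one of its genes has signed sum $\pm2$ and the other has signed sum $0$. So if $S$ spans $e$ edges of $H$,
$$F_R(x)=(\Delta s-4e)(2k-s)_++e\,(4k-s)_+ .$$
For $s\le2k$ this equals $\Delta k^2-\Delta(s-k)^2-e(4k-3s)$.

If the formula is satisfiable, an independent set of size $k$ gives the value $\Delta k^2$. In the other case, every set satisfies $e\ge s-(1-\eta)k$. We show that then $F_R\le\Delta k^2-\eta k^2/8$, using also $e\le Ds/2$.

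- If $|s-k|\le\eta k/2$, then $e\ge\eta k/2$ and $4k-3s\ge k/4$.
- If $|s-k|>\eta k/2$ and $s\le2k$, then $\Delta(s-k)^2\ge3Dk^2$, while $-e(4k-3s)\le2Dk^2$.
- If $s>2k$, then $F_R\le\frac D2s(4k-s)_+\le2Dk^2\le(\Delta-1)k^2$.

Obtain $G_0$ by taking $z=\lceil32/\eta\rceil$ copies of every gene. The two cases become $\Phi\ge z\Delta k^2$ and $\Phi\le(z\Delta-4)k^2$. By Lemma 10, the padded graph has
$$\mathrm{OPT}\ge(z\Delta-1-o(1))\,bk^2\quad\text{or}\quad\mathrm{OPT}\le(z\Delta-3+o(1))\,bk^2,$$
respectively. An approximation with $\varepsilon\le1/(z\Delta)$ distinguishes them.

Since $z\Delta=2^{O(q)}$, for small $\varepsilon$ we may take $q=\Theta(\log(1/\varepsilon))$. The graph has $n=O(e^{2bM/q})$ vertices. An algorithm with running time $O(n^\gamma)$ thus solves Gap-SAT in time $2^{O((\gamma+1)M/q)}$. This forces $\gamma+1=\Omega(q)$. ■

### Dependence on the Degree

Next we encode $\Theta(d\log n)$ binary choices in a single bicluster. The construction makes the expected gain of a gene cancel its cost. The score is then governed by the variance of the gain, and this variance measures a cut.

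We use the mean central limit theorem (Goldstein, 2010). Let $X$ be a sum of $\ell$ independent copies of a variable $\xi$ with mean $\mu$ and variance $\omega>0$, and let $Z$ be standard normal. Then every 1-Lipschitz function $\psi$ satisfies
$$\big|\mathbb E\,\psi(X)-\mathbb E\,\psi(\ell\mu+\sqrt{\ell\omega}\,Z)\big|\le\mathbb E|\xi-\mu|^3/\omega.\tag{5}$$

PROPOSITION 12. *Assume Gap-ETH. There are $\alpha_2>0$ and $d_0$ such that, for each fixed $d\ge d_0$, Problem 1 has no $(1-\eta/4)$-approximation algorithm with running time $O(n^{\alpha_2d})$.*

Proof: Let $H$ be a Gap-Cut instance with $M$ vertices. Put $\ell=\lfloor d/3\rfloor$ and $R=M/\ell$. The conditions of $G_0$ are the vertices of $H$. Consider all $g$ sequences of $\ell$ triples $(u_i,y_i,z_i)$, where $u_i$ is a vertex and $(y_i,z_i)$ is an oriented edge of $H$. Each sequence with $3\ell$ distinct vertices becomes a gene. It has positive edges to all $u_i$ and $y_i$, and negative edges to all $z_i$.

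In a random sequence, a given position holds a given vertex with probability at most $B/M$. Hence only an $o(1)$ fraction of the sequences is discarded, and condition degrees are at most $3Bg/R$. Also $M^2\le g\le R^{O(1)}$. The error in Lemma 10 is therefore $o(gR)$.

Given $x$, let $\nu_+$ and $\nu_-$ be the fractions of its entries equal to $1$ and $-1$. Then $s=\ell R(\nu_++\nu_-)$. Let $\xi=x_u+x_y-x_z$ for a random triple, and let $X$ be a sum of $\ell$ independent copies of $\xi$. The padded graph satisfies
$$\mathrm{OPT}=bgR\,\big(\max_x\Psi(x)+o(1)\big),\qquad\Psi(x)=\mathbb E\big(|X|-\ell(\nu_++\nu_-)\big)_+ .$$

The variable $\xi$ has mean $\mu=\nu_+-\nu_-$ and variance
$$\omega=\mathrm{Var}(x_u)+\mathbb E(x_y-x_z)^2\le5.$$
Since $|\xi-\mu|\le4$, the right side of (5) is at most $4$. For $h\ge0$ we have $(|X|-h)_+=(X-h)_++(-X-h)_+$. It follows that
$$|\Psi(x)-P(\nu_-)-P(\nu_+)|\le4,\qquad\text{where }P(\nu)=\mathbb E\big(\sqrt{\ell\omega}\,Z-2\ell\nu\big)_+ .$$
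This also holds trivially when $\omega=0$. Always $P(\nu)\le P(0)=\sqrt{\ell\omega/(2\pi)}$. Moreover, $(y-h)_+\le y^2/(4h)$ for $h>0$, so $P(\nu)\le\ell^{1/3}$ whenever $\nu\ge\ell^{-1/3}$.

Suppose a bisection cuts at least a $\rho$ fraction of the edges. The indicator of one side has $\nu_-=0$ and $\omega\ge1/4+\rho$, so
$$\max_x\Psi(x)\ge\sqrt{\ell(1/4+\rho)/(2\pi)}-4.\tag{6}$$

Suppose instead that no cut exceeds $\rho-\eta$. Then every 0–1 vector has $\omega\le1/4+\rho-\eta$. Take any $x$, and assume by symmetry that $\nu_-\le\nu_+$. In the following cases the implied constants depend only on $B$.

- If $\nu_-\ge\ell^{-1/3}$, both $P(\nu_-)$ and $P(\nu_+)$ are at most $\ell^{1/3}$.
- If $\nu_+<\ell^{-1/3}$, then $\xi\ne0$ with probability $O(\ell^{-1/3})$. So $\omega=O(\ell^{-1/3})$, and both terms are $O(\ell^{1/3})$.
- Otherwise $P(\nu_+)\le\ell^{1/3}$. Replacing the negative entries of $x$ by $0$ changes $\xi$ with probability $O(\ell^{-1/3})$, so $\omega\le1/4+\rho-\eta+O(\ell^{-1/3})$.

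In all cases,
$$\Psi(x)\le\sqrt{\ell(1/4+\rho-\eta)/(2\pi)}+O(\ell^{1/3}).\tag{7}$$

The ratio of the main terms of (7) and (6) is at most $\sqrt{1-4\eta/5}\le1-2\eta/5$. So once $\ell$ exceeds a constant, a $(1-\eta/4)$-approximation distinguishes the two cases for all large $M$. The graph has $n=O(e^{bM/\ell})$ vertices. An algorithm with running time $O(n^\gamma)$ thus solves Gap-Cut in time $2^{O((\gamma+1)M/\ell)}$, which forces $\gamma+1=\Omega(d)$. ■

Put $\varepsilon_0=\min\{\varepsilon_1,\eta/4\}$. Proposition 11 applies to every $d\ge2$. For $d\ge d_0$, the larger of our two lower bounds on the exponent is at least half their sum. For $d<d_0$, we have $d=O(\log(1/\varepsilon))$. This proves the converse to Theorem 8.

THEOREM 13. *Assume randomized Gap-ETH, and fix either model. There are $\alpha,\varepsilon_0>0$ such that, for every fixed $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, Problem 1 on signed graphs has no $(1-\varepsilon)$-approximation algorithm with running time $O\big(n^{\alpha(d+\log(1/\varepsilon))}\big)$.*

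## DISCUSSION

Under ETH, bounding the gene degree does not give a polynomial exact algorithm for the likelihood score. This is compatible with the theorems of Tanay *et al.* (2002), whose running times depend on the weight ratio. The degree bound does give a polynomial time approximation scheme on admissible graphs. For consistent biclusters, Gap-ETH fixes the exponent of the best such scheme up to a constant factor.

The constants in our exponent are large, and we do not propose the algorithm as a practical replacement for SAMBA. Its plan of forming nearly independent pieces and then assembling them follows random separation (Cai *et al.*, 2006) and the minimum $s$-vertex cover schemes of Gupta *et al.* (2018) and Manurangsi (2019). The additional ingredients are the neighborhood bound of Lemma 2 and the two-stage merging of Lemmas 5 and 6.

Both lower bounds for fixed $\varepsilon$ use signs. For unsigned data, Theorem 9 shows that the term $\log(1/\varepsilon)$ is necessary when $\varepsilon$ may shrink with $n$. We leave open the best exponent for unsigned data and fixed $\varepsilon$. We also leave open whether Theorem 8 holds without a margin between the null probabilities and $p_c$.
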